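# Sharp Limits for Detecting Maximal Heritability in Gaussian Twin Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how heritable a linear summary of a twin curve must be before any method can detect it. We study the Gaussian functional ACE model when the number $p$ of measurements per curve is proportional to the number $n$ of families and the three covariance matrices are unrestricted. The target is the maximal heritability $H$ over all linear summaries. We show that $H\le h_0$ can be tested against $H\ge h_1$ with uniformly vanishing errors if $\lim p/n<J(h_0,h_1)$, and cannot if $\lim p/n>J(h_0,h_1)$. Here $J$ is a chi-square distance between two univariate twin models. A single upper confidence bound for $H$ attains this boundary for all $h_0$ and $h_1$, and also attains the smallest uniform estimation error. For the hypothesis of no genetic effect, the boundary has a closed form when there are no singletons. Tests based on within-pair differences need more twins than the optimal test, by a factor strictly between one and two that tends to two for weak heritability. These results follow from a general theorem on the joint numerical range of several covariance matrices.

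**Keywords** Detection boundary; Functional structural equation model; Heritability; Joint numerical range; Minimax lower bound; Variance components.

## 1 Introduction

Twin imaging studies ask whether any feature of a curve, such as a diffusion profile along a fiber tract, is under genetic control. The functional structural equation model (FSEM) of Luo et al. (2019) splits each curve into additive genetic, common environmental and unique environmental parts. Their global statistic $T_n$ searches over all weight functions for the largest ratio of dizygotic (DZ) to monozygotic (MZ) within-pair variation. It is calibrated by permutation, and its power is studied by simulation only. In their application, 152 grid points are observed on 129 pairs and 98 singletons, so the search has about as many dimensions as there are families.

Our goal is to find how far such a global test can be improved. We measure the signal by the largest heritability $H$ of a linear summary of the curve, the quantity behind the principal components of heritability of Ott and Rabinowitz (1999).

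Existing theory does not answer this question, for three reasons. First, the sharp thresholds for spiked models concern a known noise covariance (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018), or one unknown covariance that is removed by invariance (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017; Johnstone and Onatski, 2020). The twin model has two unknown environmental covariances under the null, and three unknown covariances when $h_0>0$. Invariance cannot remove them. Second, the high-dimensional theory of variance components is a theory of particular estimators. Fan and Johnstone (2019) describe their spectra, and Fan and Johnstone (2022) test sphericity. Fan et al. (2018) estimate large spikes under isotropic noise. Fan et al. (2021) locate outlying eigenvalues under general noise, through equations involving the unknown noise covariances, and leave inference in that setting open. Risk and Zhu (2021), Johnstone et al. (2026) and Xie and Johnstone (2026) develop estimators of the component matrices or their spectra. None of these works gives a detection boundary over all tests and all nuisance covariances. Third, $T_n$ ignores pair sums and singletons, and it is not evident what they contribute when the common environment is arbitrary.

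We work with Gaussian data, $p/n\to\gamma$, and no restriction on the ranks, spectra or eigenvectors of the three covariance matrices, except that the unique environmental one is nonsingular. The contributions are as follows.

- We find the exact boundary $\gamma=J(h_0,h_1)$ for uniformly consistent testing of $H\le h_0$ against $H\ge h_1$. The lower bound applies to every test.
- We construct one upper confidence bound for $H$ that attains the boundary at every $h_0$. It gives the exact uniform accuracy with which $H$ can be estimated.
- We show that sums and singletons reduce the sample size needed to detect a genetic effect by a factor of less than two, and that the constant two is sharp.
- We prove the underlying result for any fixed number of independent Gaussian samples and any two convex cones of variance profiles.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 evaluates them for two designs. Section 5 concludes. The assumptions and proofs are in the appendices.

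## 2 Methods

### 2.1 Functional ACE Model and Maximal Heritability

There are $n_1$ MZ pairs, $n_2$ DZ pairs and $n_3$ singletons, with $n=n_1+n_2+n_3$. Subject $j$ of family $i$ provides $y_{ij}\in\mathbb R^p$, the values of a curve at $p$ grid points, or any $p$ prespecified linear measurements of it. Families are independent and Gaussian, with $Ey_{ij}=\beta^Tx_{ij}$ for a covariate vector $x_{ij}\in\mathbb R^q$, and

$$
\operatorname{cov}(y_{ij})=\Sigma_a+\Sigma_c+\Sigma_e,\qquad
\operatorname{cov}(y_{i1},y_{i2})=\begin{cases}\Sigma_a+\Sigma_c,&\text{MZ},\\ \Sigma_a/2+\Sigma_c,&\text{DZ}.\end{cases}
\tag{1}
$$

The matrix $\Sigma_e$ includes measurement error. The maximal heritability is

$$
H=\max_{w\ne0}\frac{w^T\Sigma_aw}{w^T(\Sigma_a+\Sigma_c+\Sigma_e)w}\in[0,1).
$$

Thus $H=0$ is the global null hypothesis $\Sigma_a=0$.

The rotation $(y_{i1}\mp y_{i2})/\sqrt2$ splits the data into five independent strata: MZ differences, DZ differences, MZ sums, DZ sums and singletons. Define

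$$
\psi(a,c,e)=\bigl(e,\ \ e+a/2,\ \ e+2c+2a,\ \ e+2c+3a/2,\ \ e+c+a\bigr).
$$

The covariance matrices of the strata are $(\Sigma_1,\dots,\Sigma_5)=\psi(\Sigma_a,\Sigma_c,\Sigma_e)$. The *variance profile* of a weight vector $w$ is $\sigma(w)=(w^T\Sigma_kw)_k$. The profiles with heritability at most $h$ and at least $h$ form the convex cones

$$
\begin{aligned}
\mathcal N(h)&=\{\psi(a,c,e):a,c,e\ge0,\ a\le h(a+c+e)\},\\
\mathcal A(h)&=\{\psi(a,c,e):a,c,e\ge0,\ a\ge h(a+c+e)\}.
\end{aligned}
$$

So $H\le h_0$ says that all profiles lie in $\mathcal N(h_0)$, and $H\ge h_1$ says that some nonzero profile lies in $\mathcal A(h_1)$.

### 2.2 Estimation Procedure

The procedure has three steps. We write $K$ for the number of strata. It is five, or four if the singletons are a vanishing fraction of the sample, in which case they are discarded along with the last coordinate of $\psi$.

- **Step (I).** Regress out the covariates within each stratum. The residual sums of squares and products are independent Wishart matrices $S_k$ with $m_k$ degrees of freedom and scale $\Sigma_k$. Put $m=\sum_km_k$ and $\eta=1/\log m$.

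- **Step (II).** For $d\in\mathbb R^K$ let $M(d)=\sum_kd_kS_k$, and let $|d|=(|d_k|)_k$. Call $d$ *admissible* if $M(d)\succ0$ and $M(d)\succeq\eta M(|d|)$. For admissible $d$, compute the corrected weights
$$
b_k(d)=d_k\bigl\{m_k-d_k\operatorname{tr}\bigl(S_kM(d)^{-1}\bigr)\bigr\}.
$$

- **Step (III).** Form the confidence cone
$$
\mathcal C=\Bigl\{s\in(0,\infty)^K:\ \sum_k\{b_k(d)+\eta m_k|d_k|\}s_k\ge0\ \text{ for all admissible }d\Bigr\}.
\tag{2}
$$
Report $\widehat H=\sup\{a/(a+c+e):a,c\ge0,\ e>0,\ \psi(a,c,e)\in\mathcal C\}$, with $\sup\emptyset=0$.

Positivity of $M(d)$ is a statement about every weight vector at once. Step (II) converts it into an inequality for the population profiles. The trace term accounts for the overfitting in a search over $p$ dimensions. The remaining search is over $K\le5$ scalars, and no population spectrum is estimated. Varying the weights of a MANOVA-type matrix is an idea of Fan et al. (2018), and $b_k/m_k$ is an observable counterpart of a quantity in the fixed-point equations of Fan and Johnstone (2019).

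### 2.3 Inference Procedure

To test $H\le h_0$ against $H\ge h_1$, we use

$$
\widehat\varphi=\mathbf 1\{\mathcal C\cap\mathcal A(h_1)\ne\emptyset\}.
$$

Theorem 2 shows how to dispense with the choice of $h_1$.

## 3 Asymptotic Properties

Let $n_j/n\to\alpha_j$, and put $\pi=(\alpha_1,\alpha_2,\alpha_1,\alpha_2,\alpha_3)$. For $0\le h_0\le h_1<1$, define

$$
J(h_0,h_1)=\inf\Bigl\{\sum_{k=1}^5\pi_k\Bigl(\frac{s_k}{t_k}-1\Bigr)^2:\ s\in\mathcal A(h_1),\ t\in\mathcal N(h_0),\ s,t\in(0,\infty)^5\Bigr\}.
\tag{3}
$$

This is a minimization over two univariate ACE models. Suprema and infima over conditions on $H$ range over all parameters allowed by Assumption (C2) of Appendix A.

**Theorem 1.** *Suppose that Assumptions (C1)–(C3) hold. Fix $0\le h_0<h_1<1$ and write $J=J(h_0,h_1)$.*

*(i) If $\gamma<J$, then $\sup_{H\le h_0}E\widehat\varphi\to0$ and $\inf_{H\ge h_1}E\widehat\varphi\to1$.*

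*(ii) If $\gamma>J$, where $\gamma=\infty$ is allowed, then all tests $\varphi_n$ with $\sup_{H\le h_0}E\varphi_n\le\alpha\le1/2$ satisfy*

$$
\limsup_{n\to\infty}\inf_{H\ge h_1}E\varphi_n\le\alpha+\Bigl[\alpha(1-\alpha)\bigl\{(1-J/\gamma)^{-1/2}-1\bigr\}\Bigr]^{1/2}.
$$

*In particular, no test has both error probabilities tending to zero uniformly.*

The lower bound uses a null distribution whose three covariance matrices are multiples of the identity, and alternatives that change all three in one common direction. Part (i) shows that no other configuration of spectra or eigenvectors gives a worse boundary. When $p/n\to\infty$, as under the dense-grid condition (C8) of Luo et al. (2019), part (ii) says that no test has uniform power above its level, however close $h_1$ is to one.

For the next result, put

$$
U(h_0)=\sup\{h_1\in[h_0,1):J(h_0,h_1)<\gamma\},\qquad
\Delta=\tfrac12\sup_{0\le h<1}\{U(h)-h\}.
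$$

**Theorem 2.** *Suppose that Assumptions (C1)–(C3) hold. Fix $h_0\in[0,1)$ and $\varepsilon>0$.*

*(i) We have $\sup\Pr(\widehat H<H)\to0$ and $\sup_{H\le h_0}\Pr\{\widehat H>U(h_0)+\varepsilon\}\to0$.*

*(ii) Every statistic $\widetilde H$ with $\sup\Pr(\widetilde H<H)\to0$ satisfies $\liminf\sup_{H\le h_0}\Pr\{\widetilde H>U(h_0)-\varepsilon\}>0$.*

*(iii) We have $\sup\Pr(|\widehat H-\Delta-H|>\Delta+\varepsilon)\to0$. Every estimator $\widetilde H$ satisfies $\liminf\sup\Pr(|\widetilde H-H|>\Delta-\varepsilon)>0$.*

Thus $\widehat H$ is an optimal upper confidence bound, in the worst-case sense of (ii), at all levels $h_0$ simultaneously. The number $\Delta$ is the exact uniform accuracy of estimation. Rejecting $H\le h_0$ when $\widehat H>U(h_0)+\varepsilon$ detects every alternative with $H>U(h_0)+\varepsilon$.

We now specialize to the global null. Define

$$
D(h)=\frac{\alpha_1\alpha_2h^2}{4\{\alpha_1(1-h)^2+\alpha_2(1-h/2)^2\}}.
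$$

**Corollary 1.** *Suppose that Assumptions (C1)–(C3) hold, and let $0<h<1$.*

*(i) If $\alpha_3=0$, then $J(0,h)=D(h)+D(-h)$. For every $\alpha_3$,*

$$
D(h)+D(-h)\le J(0,h)\le D(h)\Bigl\{1+\Bigl(\frac{2-h}{2+h}\Bigr)^2\Bigr\}.
\tag{4}
$$

*Hence $1<J(0,h)/D(h)<2$, and the ratio tends to $2$ as $h\downarrow0$.*

*(ii) Among tests that use only within-pair differences, a uniformly consistent test of $\Sigma_a=0$ against $H\ge h$ exists if $\gamma<D(h)$, and does not exist if $\gamma>D(h)$.*

For known $\beta$, the statistic $T_n$ uses only differences. It is Roy's largest root for the first two strata, and $D(h)=\gamma$ is a rewriting of the known phase transition of that root under a rank-one alternative (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017). To first order, the optimal test needs $p/J(0,h)$ families, and tests based on differences need $p/D(h)$. So the transition of $T_n$ can always be beaten, but never by a factor of two.

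The preceding results are consequences of a theorem that does not refer to twins. Consider $K$ independent samples as in Assumption (C4), with $\sigma(w)$ and $\mathcal C$ defined as above. For convex cones $\mathcal N,\mathcal A\subset[0,\infty)^K$ containing the origin, with $\mathcal N$ containing a positive vector, let

$$
\chi=\inf\Bigl\{\sum_km_k(s_k/t_k-1)^2:\ s\in\mathcal A,\ t\in\mathcal N\cap(0,\infty)^K\Bigr\}\le m.
$$

An event holds *with high probability* (w.h.p.) if it fails with probability at most $C\exp(-m^{1/C})$. Here and below, $C$ depends only on $K$, the constant $\kappa$ of (C4), and $\varepsilon$.

**Theorem 3.** *Suppose that Assumption (C4) holds. Its size restrictions are not needed in (iii).*

*(i) For each fixed $w\ne0$, $\sigma(w)\in\mathcal C$ w.h.p.*

*(ii) If $\sigma(w)\in\mathcal N$ for all $w$, and $\sqrt\chi\ge\sqrt p+3\varepsilon\sqrt m$ with $\varepsilon>0$, then $\mathcal C\cap\mathcal A=\emptyset$ w.h.p.*

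*(iii) Fix $s,t\in(0,\infty)^K$. Put $\zeta_k=s_k/t_k-1$ and $Q=\sum_km_k\zeta_k^2$. Let $P_0$ be the law with $\Sigma_k=t_kI$. Let $P_1$ be the mixture of the laws with $\Sigma_k=t_k(I-uu^T)+s_kuu^T$, over $u$ uniform on the unit sphere. If $p\to\infty$, $\min_km_k\to\infty$ and $Q/p\to\varrho<1$, then every test satisfies*

$$
E_1\varphi\le E_0\varphi+\{E_0\varphi\,(1-E_0\varphi)(V-1)\}^{1/2}+o(1),\qquad V=(1-\varrho)^{-1/2}.
\tag{5}
$$

*If all $\zeta_k\le1$ and $Q<p-2$, then (5) holds at every sample size without the $o(1)$ term, with $V=\{(p-1)/(p-2-Q)\}^{1/2}$.*

The set of all $\sigma(w)$ is the cone over the joint numerical range of $\Sigma_1,\dots,\Sigma_K$. Theorem 3 says that a profile can be uniformly excluded from this set when its chi-square distance from $\mathcal N$ exceeds the dimension, and cannot when the distance is smaller. No bound on condition numbers is needed.

## 4 Numerical Examples

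**Example 1.** Take equally many MZ and DZ pairs, no singletons and $h=0.3$. Then $D(h)=0.00928$ and $J(0,h)=0.01301$. For large $p$, uniform detection requires about $77p$ pairs. Tests based on differences require about $108p$ pairs.

**Example 2.** Take the design analyzed by Luo et al. (2019), with $(n_1,n_2,n_3)=(48,81,98)$ and $p=152$. Let $s=\psi(0.99,0,0.01)$ and $t=\psi(0,0.55,0.5)$. All $|\zeta_k|$ are below one, and $Q<49.6$. The finite-sample form of (5) applies with $V<1.227$. Therefore every test of $\Sigma_a=0$ at level $0.05$ has power below $0.16$ against some alternative in which a linear summary is 99% heritable. This is a worst-case statement about the design. It does not contradict findings of heritability at prespecified locations or in a few prespecified summaries.

## 5 Conclusions

In the Gaussian ACE model with unrestricted covariance matrices and $p$ proportional to $n$, one univariate chi-square distance determines the limits of testing, confidence bounds and estimation for maximal heritability. It also determines how much can be gained over the global statistic of FSEM.

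Several questions remain. We do not treat the critical case $\gamma=J$, and we do not claim that the power bound in Theorem 1(ii) is attained. Our proofs use Gaussianity and the reduction to independent strata, which general pedigrees do not admit. Finally, if a fixed smoothness bound and a fixed positive measurement-error variance are both imposed, the parameter space is smaller. Our procedure remains valid there, but our lower bound need not apply.

## 6 Appendix A: Assumptions

**Assumption (C1).** The data follow the Gaussian model (1), with nonrandom covariates of fixed dimension $q$.

**Assumption (C2).** The matrix $\beta$ is arbitrary, $\Sigma_a\succeq0$, $\Sigma_c\succeq0$ and $\Sigma_e\succ0$.

**Assumption (C3).** As $n\to\infty$, $n_j/n\to\alpha_j$ with $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$, and $p/n\to\gamma\in(0,\infty)$.

**Assumption (C4).** The number $K\ge2$ is fixed. The matrices $Z_k\in\mathbb R^{m_k\times p}$ are independent, with independent $N(0,\Sigma_k)$ rows and $\Sigma_k\succ0$, and $S_k=Z_k^TZ_k$. For a constant $\kappa>0$, we have $m_k\ge\kappa m$ and $\kappa m\le p\le m/\kappa$.

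**Remarks.** Smoothness of the covariance functions does not by itself remove the lower bound. Let $\Sigma_0(v,v')=\exp\{-(v-v')^2\}$, and multiply each data vector in Theorem 3(iii) by the square root of the grid matrix of $\Sigma_0$. This invertible map changes neither $H$ nor the testing problem. Each component becomes the restriction to the grid of $x_0(\Sigma_0-\phi\otimes\phi)+x_1\phi\otimes\phi$, with constants $x_0,x_1\ge0$ and $\phi$ of unit norm in the reproducing kernel Hilbert space of $\Sigma_0$. These kernels have derivatives of every order bounded uniformly in $p$, and $\Sigma_e(v,v)$ is bounded away from zero. They contain no measurement error.

## 7 Appendix B: Proofs

Besides Kakutani's fixed-point theorem and the minimax theorem, we use the following published results.

**(F1)** If $g$ is standard Gaussian and $B$ is a square matrix, then $|g^TBg-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013). Also, a standard Gaussian matrix with both dimensions $O(m)$ has norm at most $C\sqrt m$ w.h.p.

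**(F2)** Any $N\ge K\ge2$ real polynomials of degree at most $\ell$ in $K$ variables realize at most $(50\ell N/K)^K$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Matoušek, 2002, Theorem 6.2.1).

**(F3)** Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays with $EX_{ij}X_{i'j'}\ge EY_{ij}Y_{i'j'}$, and with equality whenever $i=i'$. Then $\min_i\max_j(X_{ij}+f_{ij})$ is stochastically at least $\min_i\max_j(Y_{ij}+f_{ij})$, for any constants $f_{ij}$ (Gordon, 1985). By approximation, the same holds for continuous processes on compact index sets.

A polynomial number of events that hold w.h.p. also hold jointly w.h.p. In Sections 7.1–7.3 we take $m$ large, and all $o(1)$ terms are uniform in the covariance matrices.

### 7.1 Coverage

Theorem 3(i) follows from the next lemma, whose left side is positive.

**Lemma 1.** *Fix a unit vector $w$. W.h.p., every admissible $d$ satisfies*

$$
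\frac1{w^TM(d)^{-1}w}\le\sum_k\{b_k(d)+\eta m_k|d_k|\}\,\sigma_k(w).
$$

*Proof.* Write $\sigma_k=\sigma_k(w)$ and $M=M(d)$. By homogeneity, assume $\max_k|d_k|\sigma_k=1$. Let $\mathcal W$ be the orthogonal complement of $w,\Sigma_1w,\dots,\Sigma_Kw$, and let the columns of $W$ be a basis of $\mathcal W$. Stack the $Z_k$ into $Z$ and put $Z'=ZW$. Then $Zw=\operatorname{diag}(\sqrt{\sigma_k}I_{m_k})g$, where $g$ is standard Gaussian and independent of $Z'$.

Let $\mathsf D=\operatorname{diag}(d_kI_{m_k})$ and $\Gamma=\operatorname{diag}\{\operatorname{sgn}(d_k)\sqrt{|d_k|\sigma_k}\,I_{m_k}\}$, and define

$$
\Pi=|\mathsf D|^{1/2}ZM^{-1}Z^T|\mathsf D|^{1/2},\qquad
\Pi'=|\mathsf D|^{1/2}Z'(Z'^T\mathsf DZ')^{-1}Z'^T|\mathsf D|^{1/2}.
$$

Admissibility gives $0\preceq\Pi'\preceq\Pi\preceq\eta^{-1}I$, and $\Pi-\Pi'$ has rank at most $K+1$. For $x\in\mathcal W$ we have $w^T(w+x)=1$. The Cauchy–Schwarz inequality, followed by minimization over $x$, gives

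$$
\frac1{w^TM^{-1}w}\le\min_{x\in\mathcal W}(w+x)^TM(w+x)=g^T\Omega(d)g,\qquad
\Omega(d)=\operatorname{diag}(d_k\sigma_kI_{m_k})-\Gamma\Pi'\Gamma.
$$

Since $\operatorname{tr}(\Gamma\Pi\Gamma)=\sum_kd_k^2\sigma_k\operatorname{tr}(S_kM^{-1})$, we have

$$
\operatorname{tr}\Omega(d)\le\sum_kb_k(d)\sigma_k+(K+1)/\eta.
\tag{6}
$$

It remains to control $g^T\Omega(d)g$ uniformly in $d$. Condition on $Z'$. Let $\mathcal D$ be the set of normalized $d$ with $Z'^T\mathsf DZ'\succ0$ and $Z'^T\mathsf DZ'\succeq\eta Z'^T|\mathsf D|Z'$. This set depends only on $Z'$ and contains all normalized admissible $d$. On $\mathcal D$ we have $\|\Omega(d)\|\le2/\eta$. The functions

$$
\det(Z'^T\mathsf DZ')\,\{\Omega_{ij}(d)-l/m^2\},\qquad l\in\mathbb Z,\quad |l|\le2m^2/\eta+1,
$$

are at most $m^5$ polynomials in $d$, each of degree at most $p+1$. By (F2), they split $\mathcal D$ into at most $m^{7K}$ classes. Within a class, the matrices $\Omega(d)$ differ by at most $m^{-2}$ in each entry, and so by at most $1/m$ in norm and in trace.

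Apply (F1) with $x=m^{1/3}$ to one representative of each class, and use $|g|^2\le2m$. W.h.p.,

$$
g^T\Omega(d)g\le\operatorname{tr}\Omega(d)+Cm^{2/3}/\eta\qquad\text{for all }d\in\mathcal D.
$$

This error and the one in (6) sum to less than $\eta\kappa m\le\eta\sum_km_k|d_k|\sigma_k$. ∎

### 7.2 Construction of the Weights

The next lemma is deterministic. It is where the chi-square distance enters.

**Lemma 2.** *Under the conditions of Theorem 3(ii), there are $R\succ0$ and $r\in\mathcal B=[-\kappa^{-1/2},1-\varepsilon]^K$ such that, with $t_k=\operatorname{tr}(\Sigma_kR)$,*

$$
\sum_km_kr_k\Sigma_k/t_k=R^{-1},
\tag{7}
$$

$$
\sum_km_k(r_k-r_k^2-\varepsilon|r_k|)\Sigma_k/t_k\succeq0,
\tag{8}
$$

$$
\sum_km_k(r_k+\varepsilon|r_k|)s_k/t_k\le0\qquad\text{for all }s\in\mathcal A.
\tag{9}
$$

*Proof.* The set $\mathcal E=\{(\operatorname{tr}\Sigma_kX)_k:X\succeq0,\ \operatorname{tr}X=1\}$ is a compact convex subset of $\mathcal N\cap(0,\infty)^K$. For $t\in\mathcal E$, $\delta\in\mathcal N$ and $s\in\mathcal A$, consider the concave functions

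$$
\begin{gathered}
L(r)=\sum_km_kr_k-p,\qquad
F_\delta(r)=\sum_km_k(r_k-r_k^2-\varepsilon|r_k|)\frac{\delta_k}{t_k},\\
G_s(r)=-\sum_km_k(r_k+\varepsilon|r_k|)\frac{s_k}{t_k}.
\end{gathered}
$$

*Step 1: for each $t\in\mathcal E$, some $r\in\mathcal B$ makes all these functions nonnegative.* Suppose not. By compactness, finitely many of the inequalities are already inconsistent. By the minimax theorem, a convex combination of the corresponding functions is negative on all of $\mathcal B$. Since $\mathcal N$ and $\mathcal A$ are convex cones, it has the form $\lambda L+F_\delta+G_s$. Evaluation at $r=0$ shows that $\lambda>0$, so we may rescale to $\lambda=1$.

Put $y_k=1+\delta_k/t_k$ and $\rho_k=1-s_k/(t_k+\delta_k)\le1$. Because $t+\delta\in\mathcal N$, we have $\sum_km_k\rho_k^2\ge\chi$. Using $s_k/t_k=y_k(1-\rho_k)$ and $(\delta_k+s_k)/t_k\le y_k(2+|\rho_k|)$, we obtain

$$
(L+F_\delta+G_s)(r)\ge\sum_km_k\Bigl[r_k^2+y_k\bigl\{r_k(\rho_k-r_k)-\varepsilon|r_k|(2+|\rho_k|)\bigr\}\Bigr]-p.
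$$

Choose

$$
r_k=\operatorname{sgn}(\rho_k)\min\bigl[\{(1-\varepsilon)|\rho_k|-2\varepsilon\}_+,\ \kappa^{-1/2}\bigr].
$$

Then $r\in\mathcal B$, and each expression multiplying $y_k$ is nonnegative. If some $|r_k|=\kappa^{-1/2}$, then $\sum_km_kr_k^2\ge m\ge\chi\ge p$. Otherwise the triangle inequality gives

$$
\Bigl(\sum_km_kr_k^2\Bigr)^{1/2}\ge(1-\varepsilon)\sqrt\chi-2\varepsilon\sqrt m\ge\sqrt\chi-3\varepsilon\sqrt m\ge\sqrt p.
$$

In either case the combination is nonnegative at $r$, a contradiction.

*Step 2: the fixed point.* Let $\mathcal R(t)$ be the set of $r\in\mathcal B$ with $L(r)=0$ and all $F_\delta(r),G_s(r)\ge0$. The functions $F_\delta$ and $G_s$ are concave and vanish at zero. So shrinking the solution of Step 1 toward zero shows that $\mathcal R(t)$ is nonempty. It is convex, and its graph is closed.

On this graph, taking $\delta=\sigma(w)$ for all $w$ gives (8). Since $r\ne0$, it follows that

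$$
B:=\sum_km_kr_k\Sigma_k/t_k\succeq\sum_km_kr_k^2\Sigma_k/t_k\succ0.
$$

Hence $\Phi(t,r)=(\operatorname{tr}\Sigma_kB^{-1})_k/\operatorname{tr}B^{-1}$ maps the graph continuously into $\mathcal E$. Extend $\Phi$ to $\mathcal E\times\mathcal B$ by Tietze's theorem, followed by projection onto $\mathcal E$. Kakutani's theorem, applied to $(t,r)\mapsto\{\Phi(t,r)\}\times\mathcal R(t)$, gives $r\in\mathcal R(t)$ with $t=\Phi(t,r)$. At this point,

$$
p=\operatorname{tr}(BB^{-1})=\sum_km_kr_k\operatorname{tr}B^{-1}=p\operatorname{tr}B^{-1}.
$$

Thus $\operatorname{tr}B^{-1}=1$, and $R=B^{-1}$ has all the required properties. ∎

### 7.3 Proof of Theorem 3(ii)

Take $R$, $r$ and $t$ from Lemma 2. Replacing $Z_k$ by $t_k^{-1/2}Z_kR^{1/2}$ divides the $k$th coordinate of $\mathcal C$ by $t_k$. We rescale $\mathcal A$ in the same way. We may therefore assume that $R=I$ and $t_k=\operatorname{tr}\Sigma_k=1$.

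We show that the single vector

$$
d_k=r_k/(1-r_k)
$$

is admissible and excludes all of $\mathcal A$. Write $M=M(d)$ and $b_k=b_k(d)$. Note that $1/C\le1+d_k\le C$, so $|d_k|$ and $|r_k|$ are comparable.

*Step 1: deterministic bounds.* By (7) and (8),

$$
I\preceq\sum_km_k|r_k|\Sigma_k\preceq I/\varepsilon,\qquad
\sum_km_kr_k(1-r_k)\Sigma_k\succeq\varepsilon I.
\tag{10}
$$

Put $A_k=(|d_k|\Sigma_k)^{1/2}$. Then $\|A_k\|^2\le C/m$ and $\operatorname{tr}A_k^2=|d_k|$. On an interval $[0,1+1/C]$ where all $1+xd_k\ge1/C$, define

$$
B(x)=\sum_k\frac{m_kd_k}{1+xd_k}\Sigma_k.
$$

The function $xB(x)$ equals $I$ at $x=1$. By (10), its derivative there is at least $\varepsilon I$, and its second derivative lies between $-CI$ and $0$. Consequently,

$$
xB(x)\preceq\{1-\varepsilon(1-x)\}I\qquad\text{for }0\le x\le1,
\tag{11}
$$

and there is a constant $x_1>1$ in the interval with

$$
B(x_1)\succeq(1/x_1+1/C)I.
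\tag{12}
$$

*Step 2: positivity.* We claim that w.h.p.

$$
I/C\preceq M\preceq M(|d|)\preceq CI,
\tag{13}
$$

and that the same holds after deleting any one row of the data. In particular, $d$ is admissible. The argument is a Gaussian comparison version of the variational bounds for spectral edges in free probability (Lehner, 1999).

Write $Z_k=G_k\Sigma_k^{1/2}$ with $G_k$ standard Gaussian. The upper bound follows from $S_k\preceq\|G_k\|^2\Sigma_k$ and (10). For the lower bound, let $\epsilon_k$ be the sign of $d_k$, with $\epsilon_k=1$ if $d_k=0$. For a large constant $C_0$, w.h.p. all $\|G_kA_k\|\le C_0$, and then

$$
\lambda_{\min}(M)=\min_{|w|=1,\ u_-}\ \max_{u_+}\ \sum_k\bigl(2u_k^TG_kA_kw-\epsilon_k|u_k|^2\bigr).
$$

Here $u_\pm$ collects the vectors $u_k\in\mathbb R^{m_k}$ with $\epsilon_k=\pm1$, each restricted to $|u_k|\le C_0$.

With independent standard Gaussian $\xi_k\in\mathbb R$, $f_k\in\mathbb R^{m_k}$ and $g_k\in\mathbb R^p$, define

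$$
\begin{aligned}
X&=\sum_k\bigl(u_k^TG_kA_kw+\xi_k|u_k||A_kw|\bigr),\\
Y&=\sum_k\bigl(|A_kw|\,f_k^Tu_k+|u_k|\,g_k^TA_kw\bigr).
\end{aligned}
$$

The covariance of $X$ at two indices, minus that of $Y$, is

$$
\sum_k\bigl(|u_k||u_k'|-u_k^Tu_k'\bigr)\bigl(|A_kw||A_kw'|-w^TA_k^2w'\bigr).
$$

This is nonnegative, and it vanishes when $w=w'$. So (F3) applies. The terms involving $\xi_k$ are $o(1)$ w.h.p. It therefore suffices to bound the min–max of $2Y-\sum_k\epsilon_k|u_k|^2$ from below.

Put $\mu_k=|f_k||A_kw|$, which is at most $C_0$ w.h.p. Put $\nu_k=g_k^TA_kw$ and $T_k=x_1|d_k|+m^{-1/8}$. We have $1+\epsilon_kT_k\ge1/C$ and

$$
2|u_k|\nu_k\ge-T_k|u_k|^2-\nu_k^2/T_k.
$$

For $\epsilon_k=1$, choose $u_k$ in the direction of $f_k$, with length $\mu_k/(1+T_k)$. For $\epsilon_k=-1$, use $f_k^Tu_k\ge-|f_k||u_k|$ and minimize over $|u_k|$. The min–max is then at least

$$
\min_{|w|=1}\Bigl\{\sum_k\frac{\epsilon_k\mu_k^2}{1+\epsilon_kT_k}-\sum_k\frac{\nu_k^2}{T_k}\Bigr\}.
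$$

By (10) and $|f_k|^2=m_k\{1+o(1)\}$, the first sum is $w^TB(x_1)w+o(1)$, uniformly in $w$. The second sum is at most the largest eigenvalue of the $K\times K$ Gram matrix of the vectors $A_kg_k/\sqrt{T_k}$. By (F1), w.h.p.

$$
g_k^TA_kA_lg_l=|d_k|\mathbf 1(k=l)+O(m^{-1/4}).
$$

That eigenvalue is thus at most $1/x_1+O(m^{-1/8})$, and (12) proves (13). Deleting a row only changes the dimension of one $f_k$ by one, so the proof is the same in that case.

*Step 3: the corrected weights.* We use the usual leave-one-out calculation (Bai and Silverstein, 2010). Let $\tau_k=\operatorname{tr}(\Sigma_kM^{-1})$, which is at least $1/C$ by (13). For a row $z$ of $Z_k$, put $M_z=M-d_kzz^T$ and $q_z=z^TM_z^{-1}z$. The Sherman–Morrison formula gives

$$
b_k=d_k\sum_z\frac1{1+d_kq_z}.
$$

The number $1+d_kq_z$ is an eigenvalue of $M_z^{-1/2}MM_z^{-1/2}$, so it is at least $1/C$. Conditionally on $M_z\succeq I/C$, (F1) gives $d_kq_z=d_k\operatorname{tr}(\Sigma_kM_z^{-1})+o(1)$ w.h.p. Moreover, $M_z^{-1}-M^{-1}$ has rank at most one and bounded norm, while $\|d_k\Sigma_k\|\le C/m$. Hence $d_kq_z=d_k\tau_k+o(1)$ for all rows.

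Let $x_0=\min(1,\tau_1,\dots,\tau_K)$. The function $x\mapsto d_k/(1+xd_k)$ is nonincreasing on $[0,\tau_k]$, whatever the sign of $d_k$. Therefore

$$
b_k=\frac{m_kd_k}{1+\tau_kd_k}+o(m_k|d_k|)\le\frac{m_kd_k}{1+x_0d_k}+o(m_k|d_k|).
\tag{14}
$$

Apply Lemma 1 to an orthonormal eigenbasis of each $\Sigma_k$. By (10), (11) and (14), each of these $Kp$ vectors satisfies

$$
\frac1{w^TM^{-1}w}\le w^TB(x_0)w+o(1)\le\frac{1-\varepsilon(1-x_0)+o(1)}{x_0}.
$$

Average $w^TM^{-1}w$ over the eigenbasis of $\Sigma_k$, using the eigenvalues as weights. These sum to one, so

$$
\tau_k\ge\frac{x_0}{1-\varepsilon(1-x_0)+o(1)}\qquad\text{for every }k.
$$

If $x_0<1$, choose $k$ with $\tau_k=x_0$. In all cases we obtain $x_0=1-o(1)$.

*Step 4: conclusion.* Now (14) gives $b_k+\eta m_k|d_k|\le m_k(r_k+\varepsilon|r_k|/2)$. By (9), every $s\in\mathcal A$ with positive coordinates satisfies

$$
\sum_k(b_k+\eta m_k|d_k|)s_k\le-\frac\varepsilon2\sum_km_k|r_k|s_k<0.
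$$

So $s\notin\mathcal C$. ∎

### 7.4 Proof of Theorem 3(iii)

We use a second-moment argument, truncated in the manner of the noise conditioning of Perry et al. (2018). Rescale so that all $t_k=1$. Given $u$, the likelihood ratio of stratum $k$ is

$$
L_{k,u}=(1+\zeta_k)^{-m_k/2}\exp\Bigl\{\frac{\zeta_k}{2(1+\zeta_k)}\,u^TS_ku\Bigr\}.
$$

Let $\rho=u^Tu'$ with $|\rho|<1$. If $X,X'$ are standard normal with correlation $\rho$, then for $x>-1$ and $|x\rho|<1$,

$$
E\exp\Bigl\{\frac{x(X^2+X'^2)}{2(1+x)}\Bigr\}=(1+x)(1-x^2\rho^2)^{-1/2}.
\tag{15}
$$

If $\zeta_k\le1$, put $\widetilde L_{k,u}=L_{k,u}$. Then (15) and Bernoulli's inequality give

$$
E_0\widetilde L_{k,u}\widetilde L_{k,u'}=(1-\zeta_k^2\rho^2)^{-m_k/2}\le(1-\rho^2)^{-m_k\zeta_k^2/2}.
$$

If $\zeta_k>1$, fix $\omega>0$ and put

$$
\widetilde L_{k,u}=L_{k,u}\,\mathbf 1\{u^TS_ku\le(1+\omega)m_k(1+\zeta_k)\}.
$$

Let $\mu=(1+\zeta_k^2\rho^2)^{1/2}$, $x=\zeta_k/\mu$ and $y=(1+\zeta_k)/(1+x)\in[1,\mu]$. The truncation gives

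$$
\widetilde L_{k,u}\le(1+\zeta_k)^{-m_k/2}\exp\Bigl\{\frac{x\,u^TS_ku}{2(1+x)}+\frac{(1+\omega)m_k(y-1)}2\Bigr\}.
$$

Since $1-x^2\rho^2=\mu^{-2}$, formula (15) yields

$$
\begin{aligned}
m_k^{-1}\log E_0\widetilde L_{k,u}\widetilde L_{k,u'}
&\le(1+\omega)(y-1)-\log y+\log\mu\\
&\le(1+\omega)(\mu-1)\le-\tfrac12(1+\omega)\zeta_k^2\log(1-\rho^2).
\end{aligned}
$$

The second inequality holds because the first bound increases in $y\ge1$.

Let $\widetilde L=E_u\prod_k\widetilde L_{k,u}$ and $Q'=(1+\omega)Q$. For independent uniform $u$ and $u'$, $\rho^2$ has the $\mathrm{Beta}\{1/2,(p-1)/2\}$ law. For $Q'<p-2$, we get

$$
E_0\widetilde L^2\le E(1-\rho^2)^{-Q'/2}
=\frac{\Gamma\{(p-1-Q')/2\}\,\Gamma(p/2)}{\Gamma\{(p-Q')/2\}\,\Gamma\{(p-1)/2\}}
\le\Bigl(\frac{p-1}{p-2-Q'}\Bigr)^{1/2},
$$

where we used $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$.

Given $u$, we have $u^TS_ku\sim(1+\zeta_k)\chi^2_{m_k}$ under the alternative. Hence $E_0\widetilde L\to1$, and

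$$
E_1\varphi\le E_0(\varphi\widetilde L)+o(1)\le E_0\varphi+\{\operatorname{var}_0(\varphi)\operatorname{var}_0(\widetilde L)\}^{1/2}+o(1).
$$

Use $\operatorname{var}_0(\varphi)\le E_0\varphi(1-E_0\varphi)$ and let $\omega\downarrow0$ to obtain (5). If all $\zeta_k\le1$, there is no truncation, so we may take $\omega=0$ and omit the error terms. ∎

### 7.5 Proof of Theorem 1

(i) Step (I) of the procedure removes at most $q$ degrees of freedom from each stratum. Thus $m_k/(n\pi_k)\to1$ for each stratum retained, and (C4) holds. Positive vectors are dense in $\mathcal A(h_1)$, so $\chi/n\to J$ for the cones $\mathcal N(h_0)$ and $\mathcal A(h_1)$. If $J>\gamma$, Theorem 3(ii) applies with a fixed $\varepsilon>0$ and bounds the type I error. If $H\ge h_1$, apply Theorem 3(i) to a vector $w$ that attains $H$. Then $\sigma(w)\in\mathcal C\cap\mathcal A(h_1)$ w.h.p., which bounds the type II error.

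(ii) Set $\beta=0$. If $\alpha_3=0$, we may add $o(n)$ singletons so that $n_3\to\infty$, since a test is free to ignore them. Choose $s=\psi(a_1,c_1,e_1)$ and $t=\psi(a_0,c_0,e_0)$ that nearly attain (3). Then $P_0$ is the ACE model with components $a_0I$, $c_0I$ and $e_0I$, and it has $H\le h_0$. Each law in the mixture $P_1$ is the ACE model with

$$
(\Sigma_a,\Sigma_c,\Sigma_e)=(a_0,c_0,e_0)(I-uu^T)+(a_1,c_1,e_1)uu^T.
$$

It satisfies (C2) and has $H\ge h_1$. Apply (5), and let the value of $(s,t)$ in (3) decrease to $J$. The last assertion follows by letting $\alpha\downarrow0$. ∎

### 7.6 Proof of Theorem 2

We first show that

$$
J(h_0,h_1)<\gamma\ \text{ for }h_0\le h_1<U(h_0),\qquad
J(h_0,h_1)>\gamma\ \text{ for }U(h_0)<h_1<1.
\tag{16}
$$

The first statement holds because $J$ is nondecreasing in $h_1$. For the second, it suffices to show that $J(h_0,h')<J(h_0,h_1)$ whenever $h_0\le h'<h_1$ and $J(h_0,h_1)>0$.

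Taking $s=\psi(h_1,0,1-h_1)$ and $t=\psi(0,3h_1/4,1-h_1/2)$ gives

$$
J(h_0,h_1)\le\alpha_1+\alpha_2/16+\alpha_3/25<1.
$$

For every profile, the third and fourth coordinates lie between the fifth and twice the fifth. If $s_5/t_5\le1/2$, the last three terms of (3) therefore sum to at least $(1-2s_5/t_5)^2$. So $s_5/t_5$ is bounded away from zero along any minimizing sequence. Since the fifth coordinate is the total variance, $(1-\lambda)s+\lambda t\in\mathcal A(h')$ along that sequence for some fixed $\lambda>0$. This replacement multiplies the sum in (3) by $(1-\lambda)^2$, which proves (16).

Also, $U(h_0)>h_0$. Indeed, the profiles $\psi(h,0,1-h)$ show that $J(h_0,h_1)\to0$ as $h_1\downarrow h_0$.

(i) Theorem 3(i), applied to a vector attaining $H$, gives $\widehat H\ge H$ w.h.p. Let $h_1=U(h_0)+\varepsilon$. If $h_1\ge1$, there is nothing more to prove. Otherwise, (16) and Theorem 1(i) give $\mathcal C\cap\mathcal A(h_1)=\emptyset$ with probability tending to one, uniformly over $H\le h_0$. On that event, $\widehat H\le h_1$.

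(ii) Choose $h_1$ with $\max\{h_0,U(h_0)-\varepsilon\}<h_1<U(h_0)$. The test $\mathbf 1(\widetilde H\ge h_1)$ has power tending to one uniformly over $H\ge h_1$. By (16) and Theorem 1(ii), its size cannot tend to zero along any subsequence.

(iii) Apply (i), with $\varepsilon/2$, at the finitely many multiples $h_0$ of $\varepsilon/2$ in $[0,1)$. Using $U(h_0)\le h_0+2\Delta$ and $\widehat H\le1$, we get $H\le\widehat H\le H+2\Delta+\varepsilon$ with probability tending to one uniformly. For the converse, choose $h_0<h_1<U(h_0)$ with $h_1-h_0>2(\Delta-\varepsilon)$. If $\widetilde H$ had error at most $\Delta-\varepsilon$ with probability tending to one uniformly along a subsequence, then $\mathbf 1\{\widetilde H>(h_0+h_1)/2\}$ would contradict Theorem 1(ii). ∎

### 7.7 Proof of Corollary 1

For positive $s_1$ and $s_2$,

$$
\min_{t>0}\Bigl\{\alpha_1\Bigl(\frac{s_1}t-1\Bigr)^2+\alpha_2\Bigl(\frac{s_2}t-1\Bigr)^2\Bigr\}
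=\frac{\alpha_1\alpha_2(s_1-s_2)^2}{\alpha_1s_1^2+\alpha_2s_2^2},
\tag{17}
$$

and the minimizer lies between $s_1$ and $s_2$.

(i) Vectors in $\mathcal N(0)$ have $t_1=t_2$ and $t_3=t_4$. By scaling, take $s=\psi(a,c,e)$ with $a+c+e=1$ and $a\ge h$. Then $s_3=2-s_1$ and $s_4=2-s_2$. Put

$$
\nu=\frac{\alpha_2}{\alpha_1+\alpha_2},\qquad \mu=e+\frac{\nu a}2,\qquad v=\frac{\nu(1-\nu)a^2}4.
$$

Dropping the singleton term and applying (17) twice bounds the sum in (3) from below by

$$
(\alpha_1+\alpha_2)\,v\Bigl\{\frac1{\mu^2+v}+\frac1{(2-\mu)^2+v}\Bigr\},\qquad \nu a/2\le\mu\le1.
\tag{18}
$$

The derivative of the expression in braces with respect to $\mu$ is $2g(2-\mu)-2g(\mu)$, where $g(x)=x/(x^2+v)^2$. The function $g$ is unimodal with its mode below one, and $g(\nu a/2)=8/(\nu a^3)>g(1)$. Hence $g(\mu)\ge g(1)\ge g(2-\mu)$ on the stated range. For fixed $a$, (18) is therefore smallest at $e=1-a$, where it equals $D(a)+D(-a)$. Both terms increase in $a\in(0,1)$, which proves the left inequality in (4).

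Now take $s=\psi(h,0,1-h)$. The minimizers in (17) for the differences and the sums satisfy $t_1\le1-h/2$ and $t_3\ge1+h/2$. They define a point of $\mathcal N(0)$, which gives equality when $\alpha_3=0$. For general $\alpha_3$, keep $t_1$ and use $t=\psi(0,1-t_1,t_1)$. The singleton term vanishes, and the two sum strata contribute $D(h)\{t_1/(2-t_1)\}^2$. This proves the right inequality in (4). Finally, $D(-h)/D(h)\to1$ as $h\downarrow0$.

(ii) Repeat the proof of Theorem 1 with only the first two strata. The alternative profiles have $s_2/s_1\ge(1-h/2)/(1-h)$, with equality at $\psi(h,0,1-h)$. By (17), the corresponding infimum is $D(h)$. ∎
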